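# A Short Proof of Consistency for Structure-Preserving Embedding of Multi-layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the two consistency theorems for the tensor-based latent space model (TLSM) of multi-layer networks. The only tail bound used is Markov's inequality, applied once to an integral over the parameter space. It controls the estimation error and the clustering penalty together, and a count of vertex pairs then bounds the community detection error. We recover the original bounds with their explicit leading constants and a smaller failure probability, for any rank, number of layers and number of communities. The original community detection statement needs one correction, which concerns only sparsity factors tending to one. We show that it is false when $1-s_n$ is of smaller order than the tolerance $\epsilon_n$, and prove it whenever $1-s_n$ is at least a fixed multiple of $\epsilon_n$.

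## 1 Introduction

A multi-layer network records several kinds of relations on one set of vertices, and a basic task is to recover the communities that its layers share. The TLSM of [1] does so by fitting a low-rank tensor through a likelihood with a K-means penalty. Its main guarantee, Theorem 2 of [1], bounds the fraction of misclassified vertices. That result is reached in three stages. A large deviation inequality is established outside a Kullback–Leibler neighborhood of the truth. It is converted into a Frobenius error bound, Theorem 1 of [1]. The passage to communities then costs a further failure probability of $n^{-2}$.

In this paper, we prove both theorems from first principles. A normalized square root of the likelihood ratio has expectation at most one, so its average over the parameter space is unlikely to be large. If it were very large at one point, it would be large on a shrunken copy of the parameter space containing that point, and the volume of this copy is known exactly. This is the entire stochastic argument.

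Three simplifications result. First, we need no covering number, chaining, peeling, variance bound or concentration inequality for random matrices or tensors, and the Kullback–Leibler divergence never appears. Second, the fitted penalty is bounded in the same line as the estimation error, so community detection needs no further probability. Third, we replace embeddings by their community centers in one tensor mode only. No property of the estimated centers is then needed beyond their K-means cost, and the labels are matched by a plurality vote.

Section 2 recalls the model and the estimator. Section 3 states the results, including the correction for $s_n\to1$, and Section 4 concludes. Appendix A contains the complete proof, which invokes no result from the literature. Appendix B gives the counterexample behind the correction.

### 1.1 Related work

The model, Assumptions A–C and the form of Theorems 1 and 2 are due to [1]. Our comparison is with its main text, as its supplementary proofs were not available to us. The closest other work is the hypergraph embedding of Zhen and Wang [2], which has the same link function, penalty and three-stage analysis.

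Likelihood rates of this kind are classically derived from entropy and chaining [3]. Latent space models are also analyzed by combining the curvature of the likelihood with random matrix bounds [4, 5], and tensor spectral methods rely on the concentration of sparse random tensors [6, 7]. Each of these routes rests on a substantial probabilistic theorem.

The ingredients of our argument are known. Applying Markov's inequality to a normalized square-root likelihood ratio comes from the minimum description length literature; see Barron and Cover [8], Zhang [9], and Theorem II.3 of Brinda and Klusowski [10]. Spokoiny [11] bounds the maximum of a likelihood process through an integral. The shrunken copy is the device of Blum and Kalai [12] for universal portfolios. Our counting lemma is a variant of the K-means lemma of Lei and Rinaldo [13], proved here through the classical pairwise formula for a within-cluster sum of squares. Our contribution is to combine these ideas into a short proof for TLSM and to identify the correction.

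### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The $i$-th row of a matrix $U$, viewed as a vector, is $U_i$, and its $r$-th column is $U_{\cdot,r}$. For matrices $U,V,W$ with $R$ columns, $[U,V,W]$ is the tensor with entries $\sum_{r=1}^R U_{i,r}V_{j,r}W_{m,r}$. If all columns of $W$ have norm at most $c$, the triangle and Cauchy–Schwarz inequalities give

$$
\big\|[U,V,W]_{i,j,\cdot}\big\|\le c\,\|U_i\|\,\|V_j\|,\qquad\text{and hence}\qquad \big\|[U,V,W]\big\|_F\le c\,\|U\|_F\|V\|_F. \tag{1}
$$

## 2 Structure-preserving embedding

Consider an undirected network with $n\ge2$ vertices, $M$ layers and adjacency tensor $\mathcal A=(a_{i,j,m})$. The index $e$ runs over the $\varphi=n(n+1)M/2$ triples $(i,j,m)$ with $i\le j$.

### 2.1 Tensor-based latent space model

Fix a sparsity factor $s_n\in(0,1]$ and a constant $\xi\in[1/2,1)$, and put

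$$
b=\log\frac{\xi}{1-\xi},\qquad \kappa=\xi(1-\xi)^2s_n,\qquad d=(n+M)R .
$$

Let $\Omega_\alpha$ consist of the $n\times R$ matrices whose rows have norm at most $\sqrt b$, and $\Omega_\beta$ of the $M\times R$ matrices with unit columns. A parameter $(\alpha,\beta)\in\Omega_\alpha\times\Omega_\beta$ generates independent edges by

$$
a_e\sim\text{Bernoulli}(p_e),\qquad p_e=s_n\sigma(\theta_e),\qquad \Theta=(\theta_{i,j,m})=[\alpha,\alpha,\beta], \tag{2}
$$

where $\sigma(\theta)=1/(1+\exp(-\theta))$. By (1), $|\theta_e|\le b$, or equivalently $1-\xi\le\sigma(\theta_e)\le\xi$. Stars mark the true parameter and the quantities derived from it.

### 2.2 Regularized likelihood

With $p=s_n\sigma(\theta)$, let $L(\theta;a)=-a\log p-(1-a)\log(1-p)$. The loss and the penalty are

$$
\mathcal L(\Theta)=\frac1\varphi\sum_e L(\theta_e;a_e),\qquad J(\alpha)=\min_{Z,C}\frac1n\|\alpha-ZC\|_F^2, \tag{3}
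$$

where $Z$ ranges over $n\times K$ membership matrices and $C$ over $\mathbb R^{K\times R}$. Given $\lambda_n,\epsilon_n>0$, the estimator is any $(\hat\alpha,\hat\beta)\in\Omega_\alpha\times\Omega_\beta$ for which $\widehat\Theta=[\hat\alpha,\hat\alpha,\hat\beta]$ satisfies

$$
\mathcal L(\widehat\Theta)+\lambda_nJ(\hat\alpha)\le\mathcal L(\Theta^*)+\lambda_nJ(\alpha^*)+\epsilon_n. \tag{4}
$$

The estimated assignment $\hat\psi:[n]\to[K]$ comes from any $(1+\delta)$-approximate K-means solution. That is, its membership matrix $\hat Z$ and some $\hat C$ satisfy

$$
\|\hat\alpha-\hat Z\hat C\|_F^2\le(1+\delta)\,nJ(\hat\alpha). \tag{5}
$$

## 3 Asymptotic theory

### 3.1 Consistency in estimating $\Theta^*$

We begin with a quadratic lower bound on the excess loss, valid over the whole parameter space.

**Proposition 1.** *Let $b>0$, $0<t<1$ and $x>0$. With probability at least $1-\exp(-x)$, every $(\alpha,\beta)\in\Omega_\alpha\times\Omega_\beta$ satisfies*

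$$
\frac{\kappa}{8\varphi}\|\Theta-\Theta^*\|_F^2\le\mathcal L(\Theta)-\mathcal L(\Theta^*)+12bt+\frac{2d\log(1/t)}{\varphi}+\frac{2x}{\varphi}. \tag{6}
$$

The conditions imposed in [1] are

$$
\lambda_nJ(\alpha^*)\le\epsilon_n,\qquad \frac{d}{\varphi\epsilon_n}\log\big(\epsilon_n^{-1/2}\big)\le c_1. \tag{7}
$$

The constant $c_1$ is left unspecified there. As is explicit in Proposition 1 of [2], it is a constant to be supplied by the proof. Adding (4) to (6) yields the first theorem.

**Theorem 1.** *Suppose (7) holds with $c_1=1/72$. With probability at least $1-\exp(-\varphi\epsilon_n/12)$, every estimator satisfying (4) obeys*

$$
\frac{1}{n\sqrt M}\|\widehat\Theta-\Theta^*\|_F\le4\sqrt{\frac{\epsilon_n}{\kappa}}=\frac{4\sqrt{\epsilon_n}}{(1-\xi)\sqrt{\xi s_n}} .
$$

*If $\epsilon_n<b^2\kappa/4$, then also $\lambda_nJ(\hat\alpha)\le5\epsilon_n/2$ on the same event.*

Theorem 1 of [1] has $4\sqrt2$ in place of $4$, and the larger failure probability

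$$
2\exp\Big(-\frac{\varphi\epsilon_n}{156\,\xi/(1-\xi)+28\log2}\Big).
$$

The value of $c_1$ affects only constants: for any other value, the proof goes through with $7/3+12c_1$ in place of $5/2$ in (14) below.

### 3.2 Consistency in community detection

Let $K\ge2$, since there is nothing to prove for $K=1$. The true assignment $\psi^*$ is an optimal K-means partition of the rows of $\alpha^*$. Denote its membership matrix by $Z^*$, its matrix of community means by $C^*$, and its community sizes by $n_1,\dots,n_K$, with minimum $n_{\min}$. Thus $\|\alpha^*-Z^*C^*\|_F^2=nJ(\alpha^*)$. Put $\mathcal B^*=[C^*,C^*,\beta^*]$ and

$$
\mathrm{err}(\psi^*,\hat\psi)=\min_{\pi\in S_K}\frac1n\sum_{i=1}^n\mathbf 1\{\psi_i^*\ne\pi(\hat\psi_i)\}.
$$

The three assumptions of [1] are as follows.

**Assumption A.** *For some $\gamma_n>0$ and all $k\ne k'$, $\ \|\mathcal B^*_{k,\cdot,\cdot}-\mathcal B^*_{k',\cdot,\cdot}\|_F\ge\gamma_n\sqrt{KM}$.*

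**Assumption B.** *For an absolute constant $c_2>0$, $\ \lambda_n\epsilon_n\ge c_2s_n^2\log(1/s_n)$.*

**Assumption C.** *With a constant $c_3$ depending only on $\xi$,*

$$
\frac{\gamma_nn_{\min}\sqrt K}{n}\ge c_\xi\sqrt{\frac{\epsilon_n}{s_n}},\qquad\text{where}\quad c_\xi=\frac{4\sqrt2}{(1-\xi)\sqrt\xi}+c_3\sqrt{\frac{(1+\delta)\min\{M,R\}}{M}} .
$$

We first give a bound that applies to every $s_n\in(0,1]$ and every $\lambda_n>0$.

**Proposition 2.** *Suppose the conditions of Theorem 1 and Assumption A hold, and let $\rho$ satisfy*

$$
4\sqrt{\frac{2\epsilon_n}{\kappa}}+4\sqrt{\frac{(1+\delta)b\,\epsilon_n}{M\lambda_n}}\ \le\ \rho\ \le\ \frac{\gamma_nn_{\min}\sqrt K}{n}. \tag{8}
$$

*Then $\mathrm{err}(\psi^*,\hat\psi)\le n\rho^2/(n_{\min}K\gamma_n^2)$ on the event of Theorem 1.*

The main theorem is the case $\rho=c_\xi\sqrt{\epsilon_n/s_n}$.

**Theorem 2.** *Suppose that, for an absolute constant $c_0>0$,*

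$$
\epsilon_n\le c_0(1-s_n). \tag{9}
$$

*Under the conditions of Theorem 1 and Assumptions A–C, with $c_3=4\sqrt{(1+c_0)b/c_2}$ or any larger value,*

$$
\mathrm{err}(\psi^*,\hat\psi)\le\frac{c_\xi^2\,n\,\epsilon_n}{n_{\min}K\gamma_n^2s_n} \tag{10}
$$

*with probability at least $1-\exp(-\varphi\epsilon_n/12)$.*

The bound (10) is that of [1], and the term $n^{-2}$ has disappeared from the failure probability. Proposition 2 also shows that $\min\{M,R\}$ may be replaced by $1$ in $c_\xi$.

Condition (9) is not written in [1], but it is automatic whenever $s_n$ stays bounded away from one. Indeed, Assumptions A and C force $\epsilon_n\le s_n/50$, as shown in (15) below. Hence $c_0=1$ covers every $s_n\le0.98$, and $c_0=1/(1-s_0)$ covers every $s_n\le s_0<1$. As $s_n\to1$, however, Assumption B ceases to keep $\lambda_n$ away from zero. The next result shows that no proof can dispense with (9), or allow $c_0$ to diverge while $c_3$ stays fixed.

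**Proposition 3.** *Take $b=M=R=1$ and $K=2$, and fix any $c_1,c_2,c_3>0$ and $\delta\ge0$. Let $n^{-1}\log n\ll\epsilon_n\ll1$ and $0<1-s_n\ll\epsilon_n$. For all large $n$, there are a model satisfying (7) and Assumptions A–C, and an estimator satisfying (4) and (5), for which (10) fails for every realization of $\mathcal A$.*

## 4 Conclusions

Both consistency theorems for TLSM follow from one application of Markov's inequality, the scaling of volume, and a count of vertex pairs. The argument holds in finite samples, has explicit constants, and allows $R$, $M$ and $K$ to grow. It covers the original statements in full, apart from a regime with $s_n\to1$ in which the community detection bound is false. As in [1], the results concern any estimator satisfying (4), and make no claim that a particular algorithm finds one.

## Appendix A: Technical proofs

In the appendices we drop the subscript $n$ from $s_n,\epsilon_n,\lambda_n$ and $\gamma_n$.

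**Proof of Proposition 1.** Let $D\subset\mathbb R^d$ be the convex body of all $w=(\alpha,\beta)$ such that $\alpha\in\Omega_\alpha$ and the columns of $\beta$ have norm at most one. Let $\mu$ be the uniform probability measure on $D$. With $\theta_e$ and $p_e$ as in (2), define

$$
F(w)=\sum_e\Big\{\big(\sqrt{p_e}-\sqrt{p_e^*}\big)^2-L(\theta_e;a_e)+L(\theta_e^*;a_e)\Big\},\qquad w\in D.
$$

*Step 1: the average of $\exp(F/2)$.* For a single edge, the inequality $\sqrt{(1-p)(1-p^*)}\le1-(p+p^*)/2$ gives

$$
\mathbb E\exp\Big(\frac{L(\theta^*;a)-L(\theta;a)}2\Big)=\sqrt{pp^*}+\sqrt{(1-p)(1-p^*)}\le1-\frac{(\sqrt p-\sqrt{p^*})^2}{2}.
$$

By independence and $1-u\le\exp(-u)$, we have $\mathbb E\exp(F(w)/2)\le1$ for each $w$. Integrate over $w$ and apply Markov's inequality. With probability at least $1-\exp(-x)$,

$$
\int_D\exp(F/2)\,d\mu\le\exp(x). \tag{11}
$$

The rest of the argument is deterministic on this event.

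*Step 2: from the average to every point.* Since $dp/d\theta=p(1-\sigma)$ and $p\le\sigma$,

$$
\Big|\frac{\partial L}{\partial\theta}\Big|=|p-a|\,\frac{1-\sigma}{1-p}\le1,\qquad \frac{d\sqrt p}{d\theta}=\frac{\sqrt p\,(1-\sigma)}2\in\Big[0,\frac12\Big]. \tag{12}
$$

Each summand of $F$ is therefore $2$-Lipschitz in $\theta_e$.

Fix $w\in D$. The set $D_w=(1-t)w+tD$ lies in $D$ and has $\mu(D_w)=t^d$. Moving from $w$ to a point of $D_w$ changes each row of $\alpha$ by at most $2t\sqrt b$ in norm, and each column of $\beta$ by at most $2t$. Changing the three factors of $[\alpha,\alpha,\beta]$ one at a time, we see from (1) that each $\theta_e$ changes by at most $6bt$. Hence $F\ge F(w)-12bt\varphi$ on $D_w$. Restricting the integral in (11) to $D_w$ and taking logarithms gives

$$
F(w)\le12bt\varphi+2d\log(1/t)+2x. \tag{13}
$$

*Step 3: the Frobenius norm.* On $[-b,b]$ we have $\sigma(1-\sigma)\ge\xi(1-\xi)$ and $1-\sigma\ge1-\xi$. Thus $(d\sqrt p/d\theta)^2=s\sigma(1-\sigma)^2/4\ge\kappa/4$. By the mean value theorem and symmetry in $(i,j)$,

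$$
\sum_e\big(\sqrt{p_e}-\sqrt{p_e^*}\big)^2\ge\frac\kappa4\sum_e(\theta_e-\theta_e^*)^2\ge\frac\kappa8\|\Theta-\Theta^*\|_F^2 .
$$

Substituting this into (13) and dividing by $\varphi$ proves (6). ∎

**Proof of Theorem 1.** By (1), $\|\widehat\Theta-\Theta^*\|_F\le2nb$, which settles the case $\epsilon\ge b^2\kappa/4$.

Otherwise $b>0$, and $\kappa\le s\exp(-2b)$ gives $\epsilon<b^2\exp(-2b)/4<1$. Moreover, $b\epsilon^2\le b^5\exp(-4b)/16<1/72$, as the middle expression is largest at $b=5/4$. Apply Proposition 1 with $t=\epsilon^3$ and $x=\varphi\epsilon/12$. Each of the last three terms of (6) is then at most $\epsilon/6$, the second by (7). Adding (4), and using $\varphi\le3n^2M/4$, we obtain

$$
\frac{\kappa}{6n^2M}\|\widehat\Theta-\Theta^*\|_F^2+\lambda J(\hat\alpha)\le\lambda J(\alpha^*)+\epsilon+\frac\epsilon2\le\frac52\,\epsilon. \tag{14}
$$

Both claims follow, since $\sqrt{15}<4$. ∎

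**Lemma 1.** *Let $x_i,y_i$, $i\in[n]$, be points of a Euclidean space. Suppose $\|x_i-x_j\|\ge\Delta>0$ whenever $\psi_i^*\ne\psi_j^*$, and $y_i$ depends only on $\hat\psi_i$. If $E=2\Delta^{-2}\sum_i\|x_i-y_i\|^2<n_{\min}$, then $\mathrm{err}(\psi^*,\hat\psi)\le E/n$.*

**Proof.** Let $\pi(k)$ be a most frequent true label in $G_k=\{i:\hat\psi_i=k\}$, chosen arbitrarily if $G_k$ is empty. Let $q_k$ count the members of $G_k$ with another true label. Every member of $G_k$ differs in true label from at least $q_k$ members. With $u_i=x_i-y_i$, we have $u_i-u_j=x_i-x_j$ within $G_k$, so

$$
|G_k|\,q_k\Delta^2\le\sum_{i,j\in G_k}\|u_i-u_j\|^2=2|G_k|\sum_{i\in G_k}\|u_i\|^2-2\Big\|\sum_{i\in G_k}u_i\Big\|^2 .
$$

Hence $\sum_kq_k\le E<n_{\min}$. A true community whose label is missed by $\pi$ would contribute at least $n_{\min}$ to this sum. So $\pi$ is a permutation, and it misclassifies $\sum_kq_k\le E$ vertices. ∎

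**Proof of Proposition 2.** The rows of $C^*$ are averages of rows of $\alpha^*$, so (1) gives $\|\mathcal B^*_{k,l,\cdot}\|\le b$. Assumption A then implies $\gamma\le2b$. Since $n_{\min}\sqrt K\le n$, condition (8) yields

$$
4\sqrt{2\epsilon/\kappa}\le\frac{\gamma n_{\min}\sqrt K}{n}\le2b,\qquad\text{so}\qquad \epsilon\le\frac{b^2\kappa}8\le\frac{s\,b^2\exp(-2b)}{8}\le\frac s{50}. \tag{15}
$$

Both conclusions of Theorem 1 are therefore available. We apply Lemma 1 to the horizontal slices $x_i=\mathcal X_{i,\cdot,\cdot}$ and $y_i=\mathcal Y_{i,\cdot,\cdot}$ of

$$
\mathcal X=[Z^*C^*,\alpha^*,\beta^*],\qquad \mathcal Y=[\hat Z\hat C,\hat\alpha,\hat\beta].
$$

By construction, $y_i$ depends only on $\hat\psi_i$. Suppose $\psi_i^*=k\ne k'=\psi_{i'}^*$, and put $T=\beta^*\mathrm{diag}(C_k^*-C_{k'}^*)$. Jensen's inequality within each true community and Assumption A give

$$
\|x_i-x_{i'}\|_F^2=\sum_{j=1}^n\|T\alpha_j^*\|^2\ge\sum_{l=1}^Kn_l\|TC_l^*\|^2\ge n_{\min}\|\mathcal B^*_{k,\cdot,\cdot}-\mathcal B^*_{k',\cdot,\cdot}\|_F^2\ge n_{\min}KM\gamma^2=:\Delta^2 .
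$$

Next, pass from $\mathcal X$ to $\mathcal Y$ through $\Theta^*$ and $\widehat\Theta$. By (1), (5) and Theorem 1,

$$
\begin{aligned}
\frac{\|\mathcal X-\mathcal Y\|_F}{n\sqrt M}
&\le\sqrt{\frac{bJ(\alpha^*)}M}+4\sqrt{\frac\epsilon\kappa}+\sqrt{\frac{(1+\delta)bJ(\hat\alpha)}M}\\
&\le4\sqrt{\frac\epsilon\kappa}+\Big(1+\sqrt{5/2}\Big)\sqrt{\frac{(1+\delta)b\epsilon}{M\lambda}}<\frac{\rho}{\sqrt2},
\end{aligned}
$$

where the last step uses (8) and $\sqrt2+\sqrt5<4$. Consequently,

$$
E=\frac{2\|\mathcal X-\mathcal Y\|_F^2}{\Delta^2}<\frac{n^2\rho^2}{n_{\min}K\gamma^2}\le n_{\min},
$$

again by (8). Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Take $\rho=c_\xi\sqrt{\epsilon/s}$. Assumption C is the right inequality of (8), and it also gives (15) because $\rho\ge4\sqrt{2\epsilon/\kappa}$. By $\log(1/s)\ge1-s$, (15) and (9),

$$
\frac{\epsilon}{s\log(1/s)}\le\frac{\epsilon}{s(1-s)}=\frac\epsilon s+\frac\epsilon{1-s}\le1+c_0 .
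$$

Assumption B thus implies $\lambda\ge c_2s/(1+c_0)$. With the stated $c_3$, this gives the left inequality of (8), and Proposition 2 yields (10). ∎

## Appendix B: The regime $s_n\to1$

This appendix is not used in the proofs of the theorems.

**Proof of Proposition 3.** Set $\lambda=c_2s^2\log(1/s)/\epsilon$. Then Assumption B holds and $\lambda\to0$. Since $n\epsilon\to\infty$, we can write $n=2q+h$ with positive integers $q,h$ such that

$$
\epsilon\ll h/n\ll\min\{1,\epsilon/\lambda\}.
$$

Let $\alpha^*$ have $q$ entries equal to $1$, $q$ entries equal to $-1$, and $h$ entries equal to $\epsilon/2$. Let $\hat\alpha$ be the same vector with $-\epsilon/2$ in place of $\epsilon/2$, and take $\beta^*=\hat\beta=1$.

In an optimal 2-means partition of either vector, the two means are distinct. Each point is strictly closer to its own mean, since otherwise moving it and recomputing the means would lower the cost. The partition therefore joins the whole middle block to one of the outer blocks, at a sum of squares $\frac{qh}{q+h}(1\pm\epsilon/2)^2$. So $\psi^*$ joins it to the positive block, while the exact 2-means assignment $\hat\psi$ of $\hat\alpha$ joins it to the negative block. For large $n$,

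$$
\mathrm{err}(\psi^*,\hat\psi)=h/n,\qquad J(\hat\alpha)=J(\alpha^*)\le h/n\le\epsilon/\lambda .
$$

This gives the first condition of (7), and the second holds because $d/\varphi=2/n$ and $n\epsilon\gg\log n$. The entries of $\widehat\Theta$ and $\Theta^*$ differ by at most $\epsilon$, so (12) gives (4) for every $\mathcal A$.

Finally, the true centers tend to $1$ and $-1$, and $n_{\min}/n\to1/2$. Assumptions A and C therefore hold with $\gamma=1$ for large $n$. The right side of (10) is $O(\epsilon)$, whereas its left side is $h/n\gg\epsilon$. ∎
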